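\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Nsw}{N_{\rm switch}}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Breaking the Curse of Multiagents with Low Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium learning in Markov games when the deployed policy
can rarely be changed. Existing algorithms with few policy switches use
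a number of samples proportional to the number of joint actions, which
is exponential in the number of players. Those that avoid this
\emph{curse of multiagents} keep updating their policies throughout
learning. We show that both costs can be avoided at once. In a
general-sum game with $H$ steps, $S$ states and $m$ players having at
most $A$ actions each, our algorithm finds an $\epsilon$-coarse
correlated equilibrium in $K=\Ot(H^5SA/\epsilon^2)$ episodes, the rate
of fully adaptive V-learning, with local switching cost
${\rm poly}(H,S,A,m)\log^2K$. The algorithm also yields a nearly linear
speedup on parallel machines. Two lower bounds show that, without the
curse, the switching cost must depend polynomially on $A$ and on $m$.
\end{abstract}

\section{Introduction}

This paper studies multi-agent reinforcement learning (RL) under a limit
on policy changes. A group of $m$ players explores an unknown Markov game
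for $K$ episodes and must then output an approximate equilibrium. We
count both the episodes used and the changes made to the deployed
policy.

Both resources matter in practice. A new joint policy for a fleet of
vehicles or a network of controllers has to be validated and installed
on every agent. In simulation, episodes are easy to generate in parallel
only while the policy stays fixed. At the same time, a system with many
agents has far too many joint actions to try each of them even once.

Theory has so far handled these two difficulties separately. If player
$i$ has $A_i$ actions, V-learning~\cite{bjy,jlwy,smb} needs a number of
episodes proportional to $\max_iA_i$. It runs an adversarial bandit
algorithm at every state and so changes its policy in every episode.
Batching this subroutine is costly: with $T$ rounds cut into $N$ equal
batches, an adversary who tosses one coin per batch forces regret of
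order $T/\sqrt N$. In the other direction, Qiao and Wang~\cite{qw} learn
two-player zero-sum games with very few policy changes, but their sample
complexity is proportional to $A_1A_2$. This leaves a basic question.
\emph{Can the curse of multiagents be broken with a number of policy
switches that is only polylogarithmic in $K$?}

We answer it affirmatively, building on the method that Bai, Xie, Jiang
and Wang~\cite{bxjw} introduced for single-agent Q-learning. They keep a
running estimate and a delayed copy of it, and refresh the copy locally
on a geometric schedule after an eager initial period. In a Markov game,
delaying the \emph{values} has a further benefit. The one-step game
played at each state then changes only $\Ot(HS)$ times, so the players
no longer face an arbitrary adversary. We exploit this to delay their
\emph{strategies} as well.

Write $A=\max_iA_i$ and $D=\sum_iA_i$. Our contributions are as follows.
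\begin{itemize}
\item We give a subroutine, \emph{LazyPlay}, for repeated games with
  bandit feedback (Section~\ref{sec:lazy}). Its number of switches is
  polylogarithmic in the number $T$ of rounds. After a small fraction of
  the rounds is down-weighted, every player has regret $\Ot(\sqrt{AT})$.
\item Our main algorithm, \emph{Lazy V-learning}, finds an
  $\epsilon$-coarse correlated equilibrium of a general-sum Markov game
  in $\Ot(H^5SA/\epsilon^2)$ episodes, with local switching cost
  $\Ot(m^2H^3SD(D+HS))$ (Section~\ref{sec:main}). Up to logarithms, the
  sample complexity equals that of V-learning for every $\epsilon$.
\item We obtain a concurrent algorithm that is free of the curse and,
  given enough machines, needs a number of rounds polylogarithmic in
  $1/\epsilon$ (Section~\ref{sec:concurrent}).
\item We show that a polynomial factor in the switching cost is necessary
  (Section~\ref{sec:lower}). Even in zero-sum matrix games, sample
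  complexity $\Ot(A/\epsilon^2)$ requires $\widetilde\Omega(A^{1/6})$
  switches. The doubly logarithmic batch complexity of~\cite{qw} is
  therefore incompatible with the optimal dependence on $A$.
\end{itemize}
Unlike V-learning, our algorithm is centralized during training. We do
not determine the optimal polynomial in the switching cost.

\subsection{Prior work}

\paragraph{Learning without the curse of multiagents}
V-learning was introduced for zero-sum games in~\cite{bjy}. The bound
$\Ot(H^5SA/\epsilon^2)$ for general-sum games is due to~\cite{jlwy,smb},
and a stage-based version appears in~\cite{myzb}. Later algorithms output
Markov policies~\cite{dgz,czd,wlbj} or improve the dependence on $H$ using
a simulator~\cite{lcwc}. Some of them update their values or roll-in
policies rarely. All of them, however, collect data inside a no-regret
loop whose number of updates is polynomial in $1/\epsilon$.

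\paragraph{Low switching cost / batched algorithms}
For a single agent, \cite{bxjw} obtain local switching cost
$O(H^3SA\log K)$ from the UCB2 schedule~\cite{acf}. Improvements and
related guarantees appear in~\cite{zzj,qymw,zjzj,zzx}. For zero-sum
Markov games, \cite{qw} achieve regret $\Ot(\sqrt{H^3S^2A_1A_2K})$ in
$O(H+\log\log K)$ batches, and the stage-based Q-learning algorithm
of~\cite{fywyl} uses $\Ot(H^3SA_1A_2/\epsilon^2)$ episodes for small
$\epsilon$. To our knowledge, no earlier algorithm combines a switching
cost polylogarithmic in $K$ with a sample complexity linear in $A$, even
for two players.

\paragraph{Cutting planes and exponential weights}
Given exact expected payoffs, the ellipsoid method finds a correlated
equilibrium from polynomially many product distributions~\cite{pr}.
Estimating every cut to accuracy $\epsilon$ multiplies the sample size by
the number of cuts; see~\cite{mosz} for this issue in convex
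optimization. Our subroutine avoids that loss by combining cuts with
exponential weights. It borrows the orthogonality behind regret
matching~\cite{hm}, continuous exponential weights~\cite{cover}, cuts
through the mean of a log-concave density~\cite{bv,pps}, and the implicit
exploration estimator~\cite{neu}. Choosing the weight of an iterate after
seeing its regrets appears in~\cite{zlb}. Our lower bounds use hidden
chains in the style of~\cite{nem}.

\section{Problem setup}
\label{sec:setup}

We consider episodic tabular Markov games with horizon $H$, a set of $S$
states, a fixed initial state $x_1$, and $m$ players. At step $h$ and
state $x$, the players choose a joint action $\ba=(a_1,\dots,a_m)$ with
$a_i\in[A_i]$. Player $i$ receives a reward $r_{i,h}(x,\ba)\in[0,1]$, and
the next state is drawn from $\PP_h(\cdot|x,\ba)$. The rewards and
transitions are unknown. The learner observes the states, actions and
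rewards of every episode.

\paragraph{Equilibrium}
In a \emph{correlated policy} $\pi$, each player's action distribution
depends on the states visited so far and on shared randomness. Let
$V_i^\pi$ be the expected total reward of player $i$. Let
$V_i^{\dagger,\pi}$ be the most she can obtain while the others follow
$\pi$, if she observes the history of play but not the shared randomness.
Define
\[
  \Gap(\pi)=\max_{i\in[m]}\big(V_i^{\dagger,\pi}-V_i^\pi\big).
\]
We call $\pi$ an \emph{$\epsilon$-coarse correlated equilibrium}
($\epsilon$-CCE) if $\Gap(\pi)\le\epsilon$.

\paragraph{Miscellaneous notation}
Let $I=\{(i,a):i\in[m],a\in[A_i]\}$, so that $|I|=D$ and $m\le D\le mA$.
For a product distribution $\pi=\pi_1\times\dots\times\pi_m$, we write
$(a,\pi_{-i})$ for the product in which player $i$ plays $a$ instead.
The notation $\Ot(\cdot)$ hides polylogarithmic factors in all parameters.

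\subsection{Local switching cost in Markov games}

In episode $k$ the learner deploys a Markov policy $\pi_k$, which assigns
a distribution $\pi_k^h(x)$ over joint actions to every pair $(h,x)$. We
extend the definition of~\cite{bxjw} to such randomized policies.

\begin{definition}
The local switching cost of a learner is
\[
  \Nsw=\sum_{k=1}^{K-1}\big|\{(h,x):\pi_k^h(x)\ne\pi_{k+1}^h(x)\}\big|.
\]
\end{definition}

\noindent{\bf Remark.} Any change to a distribution counts as a switch,
however small it is. In particular, $\Nsw$ bounds the number of times a
new policy is deployed. Our algorithm only deploys product distributions,
while our lower bounds allow correlated ones.

\section{LazyPlay for repeated games}
\label{sec:lazy}

We begin with the problem faced at a single state. There are $T$ rounds
and a filtration $(\F_t)$. In round $t$ the learner picks a product
distribution $\pi_t$, draws $\ba_t\sim\pi_t$, and observes losses
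$z_{t,i}\in[0,1]$ with
\[
  \E[z_{t,i}\mid\F_{t-1},\ba_t]=\mu_{t,i}(\ba_t).
\]
The unknown game $\mu_t$ may change between rounds, but every change is
\emph{announced} to the learner, and there are at most $B$ announcements.
The game $\mu_t$ and the announcements preceding round $t$ are
$\F_{t-1}$-measurable. We extend $\mu_{t,i}$ to distributions by taking
expectations.

Given $\eta\in(0,1/2]$ and an integer $\ell\ge\log((D+1)T)$, set
\begin{equation}\label{eq:M}
  M=\Big\lceil c_2\Big(\frac{D\ell}{\eta^2}
    +\frac{mD(D\ell+B)}{\eta}\Big)\Big\rceil,
  \qquad \gamma=\frac1{\sqrt{AT}}.
\end{equation}
When $T\ge mM\ell$, also set
\begin{equation}\label{eq:params}
  n=\lfloor T/M\rfloor,\qquad
  \theta=c_1\sqrt{nA\ell/D},\qquad
  n'=\Big\lceil\frac{n}{D\gamma\theta}\Big\rceil .
\end{equation}
Here $c_1,c_2$ are absolute constants. For the current strategy $\pi$,
define the loss estimate $\hat z_t\in\R^I$ and the map $\Gamma$ from
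losses to regrets by
\[
  \hat z_t(i,a)=\frac{z_{t,i}\,\mathbf 1\{a_{t,i}=a\}}{\pi_i(a)+\gamma},
  \qquad
  (\Gamma v)(i,a)=\sum_b\pi_i(b)v(i,b)-v(i,a).
\]

The algorithm works in cycles. It summarizes the finished cycles by a
vector $R\in\R^I$ and by pairs $(q_j,g_j)\in\R_{\ge0}\times\R^I$. These
define a concave function $f$ and a log-concave density $\rho$ on
$W=\{w\in\R_{>0}^I:\sum_{i,a}w_{i,a}<1\}$:
\begin{equation}\label{eq:rho}
  f(w)=\ip Rw+\sum_jq_j\min\{0,\ip{g_j}w\},\qquad
  \rho(w)\propto\exp\Big(D\gamma f(w)-D\sum_{i,a}w_{i,a}\log w_{i,a}\Big).
\end{equation}
The mean of $\rho$ determines the strategy, and its covariance determines
a norm:
\begin{equation}\label{eq:pi}
  \bar w=\E_\rho[w],\qquad
  \pi_i(a)=\frac{\bar w_{i,a}}{\sum_b\bar w_{i,b}},\qquad
  \|v\|_\rho^2={\rm Var}_{w\sim\rho}\ip vw.
\end{equation}
Within a cycle $\rho$ is frozen, while a running vector $G$ accumulates
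the estimated regrets. If $G$ stays at the noise level, the cycle is one
batched step of exponential weights. Otherwise the algorithm measures the
regrets more accurately and records them as a cut $g_j$.
Algorithm~\ref{alg:lazy} gives the details.\footnote{We treat the moments
in~\eqref{eq:pi} as exact. They can be approximated by log-concave
sampling, but we do not analyze running time.}

\begin{algorithm}[ht]
\caption{LazyPlay$(T,B,\eta,\ell)$}
\label{alg:lazy}
\begin{algorithmic}
\IF{$T<mM\ell$ (eager mode)}
\STATE In each round $t$, play
  $\pi_{t,i}(a)\propto\exp(-\gamma\sum_{s<t}\hat z_s(i,a))$.
  {\bf Return} the weights $\lambda_t\equiv1$.
\ENDIF
\STATE {\bf Initialize:} $R\leftarrow0$.
\FOR{cycle $j=1,2,\dots$, until $T$ rounds have been played}
\STATE Compute $\rho$ and $\pi$ by~\eqref{eq:rho}--\eqref{eq:pi}. Set
  $G\leftarrow0$, $g_j\leftarrow0$, $q_j\leftarrow0$.
\STATE (On an announcement, or after round $T$, jump to {\bf Close}.)
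\STATE {\bf Run:} play $\pi$, adding $\Gamma\hat z_t$ to $G$ after each
  round, until $\|G\|_\rho\ge\theta$ or $n$ rounds have passed.
\IF{$\|G\|_\rho\ge\theta$}
\STATE {\bf Probe:} for each $(i,a)\in I$, play $(a,\pi_{-i})$ for $mn$
  rounds, and let $\bar z(i,a)$ be the average loss of player $i$ in
  these rounds.
\STATE Set $g_j\leftarrow\Gamma\tilde z$, where
  $\tilde z(i,a)=\frac{\pi_i(a)}{\pi_i(a)+\gamma}\,\bar z(i,a)$.
\STATE {\bf Hold:} play $\pi$ for $n'$ rounds.
\ENDIF
\STATE {\bf Close:} set $R\leftarrow R+G$. If at least $mn$ hold rounds
  were played, let $q_j$ be their number.
\ENDFOR
\STATE Choose $y_j\in[0,1]$ to minimize the largest coordinate of
  $R+\sum_jy_jq_jg_j$.
\STATE {\bf Return} $\lambda_t=1$ for run rounds, $\lambda_t=y_j$ for hold
  rounds of a cycle $j$ with $q_j>0$, and $\lambda_t=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[LazyPlay has low weighted regret and few switches]
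\label{thm:lazy}
Algorithm~\ref{algorithm:lazy-ref} switches at most $T$ times in eager
mode and at most $12M$ times otherwise. Let $(\xi_{t,i})_{t\le T}$,
$i\in[m]$, be any martingale difference sequences with $|\xi_{t,i}|\le1$.
With probability at least $1-11DT^2e^{-\ell}$, the weights
$\lambda_t\in[0,1]$ satisfy the following, where $C_\star$ is an absolute
constant:
\begin{enumerate}
\item[(a)] $\sum_t\lambda_t\ge(1-\eta)T$;
\item[(b)] $\sum_t\lambda_t\big(z_{t,i}-\mu_{t,i}(a,\pi_{t,-i})\big)
  \le C_\star\ell\sqrt{AT}$ for all $(i,a)\in I$;
\item[(c)] $\big|\sum_t\lambda_t\xi_{t,i}\big|\le C_\star\ell\sqrt{AT}$
  for all $i\in[m]$.
\end{enumerate}
\end{theorem}
\makeatletter\def\@currentlabel{1}\makeatother\label{algorithm:lazy-ref}

All players share the same weights. The weights are chosen in hindsight,
so (c) does not follow from martingale concentration alone. The proof is
in Appendix~\ref{app:lazy}.

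\section{Lazy V-learning}
\label{sec:main}

We now place a copy of LazyPlay at every pair $(h,x)$ and bound the
resulting equilibrium gap and switching cost.

\subsection{Algorithm description}

\paragraph{High-level idea}
Each pair $(h,x)$ publishes optimistic values $\Vb_{i,h}(x)$, which stay
fixed while new data arrive. They are refreshed on a geometric schedule,
which we write in the stage-based form of~\cite{zzj,myzb}. The visits to
$(h,x)$ are divided into \emph{stages} of lengths
\[
  T_1=H,\qquad T_{j+1}=T_j+\lfloor T_j/H\rfloor .
\]
Since $T_{j+1}\ge(1+\frac1{2H})T_j$, each pair begins at most
$J=\lceil2+3H\log K\rceil$ stages. The values at step $h+1$ therefore
change at most $SJ$ times. These changes are the announcements received
by the copies of LazyPlay at step $h$.

\paragraph{Two-mode switching strategy}
As in~\cite{bxjw}, a pair updates its policy eagerly at first. It becomes
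lazy once its stage length reaches $mM\ell$. The eager period prevents a
lower-order term in the sample complexity.

\begin{algorithm}[ht]
\caption{Lazy V-learning}
\label{alg:main}
\begin{algorithmic}
\STATE {\bf Initialize:} $\Vb_{i,h}(x)\leftarrow H-h+1$ for all $i$, $x$
  and $h\le H+1$. Start LazyPlay$(T_1,SJ,\eta,\ell)$ at every $(h,x)$.
\FOR{episode $k=1,\dots,K$ and step $h=1,\dots,H$}
\STATE Draw $\ba_h$ from the distribution chosen by the copy at
  $(h,x_h)$. Observe the rewards $r_i$ and the next state $x_{h+1}$.
\STATE Give this copy the losses
  $z_i=1-\big(r_i+\Vb_{i,h+1}(x_{h+1})\big)/H$.
\IF{the copy has finished its $T_j$ rounds and returns $(\lambda_t)$}
\STATE Set $\alpha_t\leftarrow\lambda_t/\sum_s\lambda_s$ and
  $b_j\leftarrow2C_\star H\ell\sqrt{A/T_j}$.
\STATE For all $i$, set $\Vb_{i,h}(x_h)\leftarrow
  \min\{H-h+1,\ \sum_t\alpha_tH(1-z_{t,i})+b_j\}$.
\STATE Send an announcement to all copies at step $h-1$.
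\STATE Start LazyPlay$(T_{j+1},SJ,\eta,\ell)$ at $(h,x_h)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

An announcement only affects copies that have already acted in the
current episode. Hence the policy $\pi_k$ is determined before episode
$k$ begins.

\paragraph{Output policy}
We output the certified policy $\hat\pi$ of~\cite{bjy,jlwy}, built from
our weights. The players first draw a shared index $k$ uniformly from
$[K]$. At $(h,x)$, they look up the last stage of $(h,x)$ completed
before episode $k$, with episodes $k_1,k_2,\dots$ and weights
$\alpha_1,\alpha_2,\dots$. They draw a shared $t\sim\alpha$, play
$\pi_{k_t}^h(x)$, and replace $k$ by $k_t$. If there is no such stage,
they play uniformly for the rest of the episode.

\subsection{Equilibrium and switching cost guarantee}

\begin{theorem}[Lazy V-learning finds a CCE with low switching cost]
\label{thm:main}
Let $p\in(0,1)$, $\eta=\frac1{H+1}$ and
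$\ell=\lceil\log(11HSDK^3/p)\rceil$. With probability at least $1-p$, the
output of Algorithm~\ref{alg:main} satisfies
\[
  \Gap(\hat\pi)\le O\Big(\sqrt{H^5SA\ell^3/K}\Big).
\]
On every execution, $\Nsw\le O\big(m^2H^3SD(D+HS)\,\ell^2\big)$.
\end{theorem}

By comparison, V-learning can make order $HK$ local switches. We outline
the proof in Section~\ref{sec:overview} and complete it in
Appendix~\ref{app:main}.

\subsection{PAC guarantee}

\begin{corollary}[PAC bound for Lazy V-learning]
\label{cor:pac}
For any $\epsilon\in(0,H]$, Lazy V-learning outputs an $\epsilon$-CCE with
high probability after $K=\Ot(H^5SA/\epsilon^2)$ episodes. In a
two-player zero-sum game ($r_{2,h}=1-r_{1,h}$), the two marginals of the
output form a $2\epsilon$-Nash equilibrium.
\end{corollary}

The dependence on $S$, $A$ and $\epsilon$ is optimal up to logarithms,
since a single agent already needs $\Omega(H^3SA/\epsilon^2)$
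episodes~\cite{dmkv}. The proof is in Appendix~\ref{app:cor}.

\section{Application: Concurrent V-learning}
\label{sec:concurrent}

\paragraph{Setting}
There are $P$ machines, each with an independent copy of the game. In one
\emph{parallel round}, every machine plays one episode. The results are
pooled only after the round ends.

\begin{theorem}[Concurrent V-learning has nearly linear speedup]
\label{thm:conc}
With high probability, an $\epsilon$-CCE can be found on $P$ machines in
\[
  \Ot\Big(m^2H^3SD(D+HS)+\frac{H^5SA}{\epsilon^2P}\Big)
\]
parallel rounds.
\end{theorem}

For a fixed game, the speedup is thus nearly linear up to order
$1/\epsilon^2$ machines. The proof applies the parallelization argument
of~\cite{bxjw} and is given in Appendix~\ref{app:cor}.

\section{Proof overview of Theorem~\ref{thm:main}}
\label{sec:overview}

The estimated regret vector of a batch of $n$ rounds has a noise part of
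order $\sqrt n$ and a drift of order up to $n$. Exponential weights
tolerates the noise at any batch size. The loss from batching comes
entirely from the drift, which we handle in three steps.
\begin{enumerate}
\item[(i)] The entropy term in~\eqref{eq:rho} keeps the noise small in the
  norm $\|\cdot\|_\rho$, whatever cuts have been made
  (Lemma~\ref{lem:var}). A run that crosses the threshold $\theta$
  therefore reveals a real drift (Lemma~\ref{lem:trigger}).
\item[(ii)] Every regret vector is orthogonal to the mean of $\rho$.
  Consequently, a completed hold on a real drift removes a constant
  fraction of the unnormalized mass. Only $O(D\ell)$ holds can be
  completed (Lemma~\ref{lem:pot}), and \emph{this bound does not depend on
  $M$}. For a polynomially large $M$, probes and holds take up only an
  $\eta$ fraction of the rounds, even though each probe is much longer
  than a run.
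\item[(iii)] By Theorem~\ref{thm:lazy}(a), no normalized weight exceeds
  $(1+1/H)/T_j$. Errors then grow by a factor of at most $1+3/H$ from one
  step to the previous one (Lemma~\ref{lem:prop}), as in the analysis
  of~\cite{bxjw}.
\end{enumerate}
Step (ii) needs the drift seen in the run to persist through the probe
and the hold. The delayed values ensure this in all but $SJ+1$ cycles of
each stage.

\section{Lower bound on switching cost}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $H=S=1$, and let every player have $A\ge2$ actions. Consider an
algorithm that uses at most $K$ episodes and at most $N$ switches.
\begin{enumerate}
\item[(a)] Let $L\ge3$ be an integer with $A\ge32L$,
  $\epsilon\le1/(8L^2)$ and $K\le A^2/(32L^2)$. If the algorithm finds an
  $\epsilon$-CCE of every two-player zero-sum game with probability at
  least $1/2$, then $N\ge L-2$.
\item[(b)] Let $\epsilon\le1/(2m)$. If the algorithm finds an
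  $\epsilon$-CCE of every $m$-player game with probability at least
  $1/2$, then $N>m/\lceil\log_A(8mK)\rceil-2$.
\end{enumerate}
\end{theorem}

If $K=\Ot(A/\epsilon^2)$, then (a) applies with $\epsilon=1/(8L^2)$ and
$L=\widetilde\Theta(A^{1/6})$. More generally, a sample complexity of
$A^{2-c}\,{\rm poly}(1/\epsilon)$ with $c>0$ forces $A^{\Omega(1)}$
switches at an accuracy with $\log(1/\epsilon)=O(\log A)$. By (b), any
polynomial sample complexity forces $\widetilde\Omega(m)$ switches. The
proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

We have shown that breaking the curse of multiagents requires little
adaptivity. The sample complexity of V-learning can be attained with a
switching cost polynomial in $H,S,A,m$ and polylogarithmic in $K$, and
polynomial dependence on $A$ and $m$ cannot be avoided.

Several questions remain: (1) closing the polynomial gap between
Theorems~\ref{thm:main} and~\ref{thm:lower}; (2) obtaining the same
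guarantee with decentralized training; (3) improving the dependence on
$H$, and extending the result to correlated and Markov equilibria.

\appendix

\section{Proof of Theorem~\ref{thm:lazy}}
\label{app:lazy}

We fix notation in Section~\ref{app:notation} and collect the tools in
Section~\ref{app:basics}. Section~\ref{app:potential} contains the
potential argument, and Section~\ref{app:finish} completes the proof.

\subsection{Notation}
\label{app:notation}

The constants $c_0\le1\le C_0$ are those of Lemma~\ref{lem:update}, and
$c_1=4+8C_0$. The letter $C$ denotes absolute constants that do not depend
on $c_2$. We choose $c_2$ last, sufficiently large. In eager mode, every
round counts as a run round. We ignore cycles that contain no rounds,
since they change nothing.

Suppose that $T\ge mM\ell$, and put $\kappa=D\gamma\theta$ and
$\nu=\sqrt{2\ell/(mn)}$. From~\eqref{eq:M}, \eqref{eq:params} and
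$m\le D\le mA$ we obtain
\begin{equation}\label{eq:rel}
  n\ge m\ell\ge\frac{D\ell}A,\qquad
  \frac Tn\le2M,\qquad
  \nu\le\frac{\theta}{4n},\qquad
  \kappa^2=\frac{c_1^2D\ell n}{T}\le\frac{c_1^2D\ell}{M}
  \le\frac{c_1^2}{c_2m^2}.
\end{equation}
For large $c_2$ this gives $2\kappa\le c_0$ and
$mn\le n/\kappa\le n'\le2n/\kappa$.

At most $B+1\le M$ cycles are interrupted by an announcement or by the end
of play. Every other cycle lasts at least $n$ rounds. Hence there are
always at most $3M$ cycles.

\subsection{Basics}
\label{app:basics}

We use three classical inequalities.

\begin{fact}[Borell~\cite{borell}]\label{fact:borell}
There is an absolute constant $\beta\ge1$ such that every linear
functional $X$ of a log-concave random vector satisfies
$(\E|X|^k)^{1/k}\le\beta k\,\E|X|$ for all $k\ge1$.
\end{fact}

\begin{fact}[Brascamp--Lieb~\cite{bl}; see also~\cite{bobled}]
\label{fact:bl}
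Let $w$ have density proportional to $e^{-\Phi}$ on a bounded open convex
set, where $\Phi$ is $C^2$ and $\nabla^2\Phi\succ0$. Then
${\rm Var}\ip vw\le\E[v^\top(\nabla^2\Phi(w))^{-1}v]$ for every $v$.
\end{fact}

\begin{fact}[Bernstein form of Pinelis~{\cite[Theorem 3.4]{pin}}]
\label{fact:pin}
Let $(d_t)$ be a martingale difference sequence in a Hilbert space, with
$\|d_t\|\le u$ and $\sum_t\E[\|d_t\|^2|\F_{t-1}]\le v$ almost surely. With
probability at least $1-2e^{-\ell}$, every partial sum has norm at most
$2\sqrt{v\ell}+u\ell$.
\end{fact}

\begin{lemma}[Effect of one update]\label{lem:update}
There are absolute constants $0<c_0\le1\le C_0$ with the following
property. Let $X,Y$ be mean-zero linear functionals of a log-concave
vector, with standard deviations $\sigma$ and $s$. Then
$s\le C_0\E|Y|$. If $\sigma\le c_0$, then
\[
  \log\E\,e^{X+\min\{0,Y\}}\le C_0\sigma^2-c_0\min\{s,1\}.
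\]
\end{lemma}
\begin{proof}
Fact~\ref{fact:borell} gives $s\le2\beta\E|Y|$. For $e\beta\sigma\le1/2$,
it also gives
\[
  \E e^X\le1+\sum_{k\ge2}\frac{(\beta k\sigma)^k}{k!}
  \le1+2(e\beta\sigma)^2 .
\]
Let $Y_-=\max\{0,-Y\}$. Then $\E Y_-=\E|Y|/2\ge s/(4\beta)$ and
$\E Y_-^2\le s^2$. By the Paley--Zygmund inequality, $Y_-\ge s/(8\beta)$
with probability at least $p_0=1/(64\beta^2)$. By Chebyshev's inequality,
$X<-1$ with probability at most $\sigma^2$, which is at most $p_0/2$ for
small $c_0$. Therefore
\[
  \E\,e^{X-Y_-}=\E e^X-\E\big[e^X(1-e^{-Y_-})\big]
  \le1+2(e\beta\sigma)^2-\frac{p_0}{2e}\big(1-e^{-s/(8\beta)}\big).
\]
The claim follows from $\log u\le u-1$.
\end{proof}

\begin{lemma}[The noise is small in the norm of $\rho$]\label{lem:var}
In every cycle and for every $v\in\R^I$,
\[
  \ip{\Gamma v}{\bar w}=0,\qquad
  \|\Gamma v\|_\rho^2\le\frac1D\sum_{i,a}\bar w_{i,a}\,v(i,a)^2 .
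\]
In every run round of the cycle, $\|\Gamma\hat z_t\|_\rho\le2C_0$ and
$\E[\|\Gamma\hat z_t\|_\rho^2\mid\F_{t-1}]\le A/D$.
\end{lemma}
\begin{proof}
Write $\bar w_{i,a}=\omega_i\pi_i(a)$, where $\sum_i\omega_i\le1$. For each
$i$, the function $(\Gamma v)(i,\cdot)$ has mean zero under $\pi_i$, which
gives the first claim. Its second moment under $\pi_i$ is at most that of
$v(i,\cdot)$.

If $f$ were smooth, the Hessian of $-\log\rho$ would dominate
$D\,{\rm diag}(1/w)$, because $f$ is concave. Fact~\ref{fact:bl} would then
give $\|u\|_\rho^2\le D^{-1}\sum\bar w_{i,a}u(i,a)^2$ for all $u$. Our $f$
is concave and Lipschitz on $\R^I$, so it is a uniform limit of smooth
concave functions, and the inequality passes to the limit. Taking
$u=\Gamma v$ proves the second claim.

Since $\E[\hat z_t(i,a)^2|\F_{t-1}]\le1/\pi_i(a)$, the conditional second
moment is at most $D^{-1}\sum_i\omega_iA_i\le A/D$. Finally,
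$\hat z_t\ge0$ and $\sum_a\pi_i(a)\hat z_t(i,a)\le1$, so
\[
  \E_{w\sim\rho}|\ip{\Gamma\hat z_t}w|
  \le\sum_{i,a}\bar w_{i,a}|(\Gamma\hat z_t)(i,a)|\le2 .
\]
Lemma~\ref{lem:update} then gives $\|\Gamma\hat z_t\|_\rho\le2C_0$.
\end{proof}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-11DT^2e^{-\ell}$, the following hold.
\begin{enumerate}
\item[(E1)] For all $(i,a)$,
  $\sum_{t\ {\rm run}}\big(\hat z_t(i,a)-\mu_{t,i}(a,\pi_{t,-i})\big)
  \le\ell/\gamma$.
\item[(E2)] For each of the $2m$ sequences $(\xi_{t,i})_t$ and
  $(z_{t,i}-\mu_{t,i}(\pi_t))_t$, the sum over any $q$ consecutive rounds
  is at most $\sqrt{2q\ell}$ in absolute value. The sum over all run
  rounds is at most $\sqrt{2T\ell}$ in absolute value.
\item[(E3)] In every cycle, the sum of
  $\Gamma\hat z_t-\E[\Gamma\hat z_t|\F_{t-1}]$ over its run has
  $\|\cdot\|_\rho$-norm at most $\theta/2$.
\end{enumerate}
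\end{lemma}
\begin{proof}
Whether $t$ is a run round is determined by $\F_{t-1}$. For (E1) we
follow~\cite{neu}. Let $u=\gamma z_{t,i}\mathbf1\{a_{t,i}=a\}/\pi_i(a)$.
Then $\gamma\hat z_t(i,a)\le u/(1+u)\le\log(1+u)$, and so
\[
  \E[e^{\gamma\hat z_t(i,a)}\mid\F_{t-1}]
  \le1+\gamma\mu_{t,i}(a,\pi_{t,-i})\le e^{\gamma\mu_{t,i}(a,\pi_{t,-i})}.
\]
Markov's inequality for the resulting supermartingale shows that (E1)
fails with probability at most $De^{-\ell}$.

By the Azuma--Hoeffding inequality, (E2) fails with probability at most
$4m(T^2+1)e^{-\ell}$.

For (E3), fix a round $s$ and condition on $\F_{s-1}$. This determines
whether a cycle starts at $s$, and if so it determines $\rho$. Apply
Fact~\ref{fact:pin} to the differences, stopped at the end of the run,
with $u=4C_0$ and $v=nA/D$. By~\eqref{eq:rel} we have
$\ell\le\sqrt{nA\ell/D}$, so the resulting bound is at most
$(2+4C_0)\sqrt{nA\ell/D}=\theta/2$. A union bound over $s$ costs
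$2Te^{-\ell}$. Adding the three failure probabilities proves the lemma.
\end{proof}

\subsection{Potential bound under delayed strategy updates}
\label{app:potential}

In this section we assume $T\ge mM\ell$ and work on the good event. The
game is constant within each cycle, and we denote it by $\mu$.

\begin{lemma}[A triggered cycle yields a deep cut]\label{lem:trigger}
If $q_j>0$, then in cycle $j$ we have
$|\bar z(i,a)-\mu_i(a,\pi_{-i})|\le\nu$ for all $(i,a)$, and
$\|g_j\|_\rho\ge\theta/(4n)$.
\end{lemma}
\begin{proof}
The probe was completed, so the first claim is (E2) applied to its blocks
of $mn$ rounds. In every run round of the cycle,
$\E[\Gamma\hat z_t|\F_{t-1}]=\Gamma v$, where
\[
  v(i,a)=\frac{\pi_i(a)}{\pi_i(a)+\gamma}\,\mu_i(a,\pi_{-i}).
\]
The run reached $\|G\|_\rho\ge\theta$ within $n$ rounds, so (E3) gives
$\|\Gamma v\|_\rho\ge\theta/(2n)$. Moreover
$\|\tilde z-v\|_\infty\le\nu$. Lemma~\ref{lem:var} and~\eqref{eq:rel} then
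give $\|g_j-\Gamma v\|_\rho\le\nu\le\theta/(4n)$.
\end{proof}

\begin{lemma}[Small potential and few holds]\label{lem:pot}
After the last cycle,
\[
  \max_{w\in\overline W}f(w)\le C\ell/\gamma,\qquad
  \sum_jq_j\le CD\ell n',\qquad
  \nu\sum_jq_j\le C\ell/\gamma .
\]
\end{lemma}
\begin{proof}
Let $Z$ be the average over $W$ of the exponential in~\eqref{eq:rho}. On
$W$ we have $0\le-\sum w_{i,a}\log w_{i,a}\le\log(D+1)$. Hence initially
$\log Z\le D\log(D+1)$.

Cycle $j$ multiplies $Z$ by $\E_\rho\,e^{X+\min\{0,Y\}}$, where
\[
  X=D\gamma\ip Gw,\qquad Y=D\gamma q_j\ip{g_j}w .
\]
Both have mean zero by Lemma~\ref{lem:var}. The stopping rule gives
$\|G\|_\rho\le\theta+2C_0\le2\theta$, so the standard deviation of $X$ is
at most $2\kappa\le c_0$. By Lemma~\ref{lem:trigger}, that of $Y$ is at
least $\kappa q_j/(4n)\ge q_j/(4n')$, and $q_j/(4n')\le1$. Applying
Lemma~\ref{lem:update} to the at most $3M$ cycles and
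using~\eqref{eq:rel}, we find that at the end
\begin{equation}\label{eq:Zup}
  \log Z\le D\log(D+1)+12C_0c_1^2D\ell-\frac{c_0}{4n'}\sum_jq_j .
\end{equation}

For a lower bound, note that $\|\Gamma\hat z_t\|_\infty\le1/\gamma$ and
$\|g_j\|_\infty\le1$. Thus $\gamma f$ is $T$-Lipschitz in the $\ell_1$
norm. For any $u\in\overline W$, the set $(1-1/T)u+W/T$ lies in $W$ and
has relative volume $T^{-D}$. On this set $\gamma f\ge\gamma f(u)-2$.
Therefore
\begin{equation}\label{eq:Zlow}
  \log Z\ge D\big(\gamma f(u)-2-\log T\big).
\end{equation}
Combining~\eqref{eq:Zup} and~\eqref{eq:Zlow} gives
\[
  D\gamma\max_{\overline W}f+\frac{c_0}{4n'}\sum_jq_j\le CD\ell .
\]
Both terms on the left are nonnegative because $f(0)=0$. This proves the
first two bounds. The third follows from
$\nu n'\le\frac{\theta}{4n}\cdot\frac{2n}{\kappa}=\frac1{2D\gamma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lazy}}
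\label{app:finish}

Parts I--IV treat the case $T\ge mM\ell$. Parts II--V are on the good
event.

\paragraph{Part I: Switching cost}
The distribution can change only at an announcement or at the end of a
nonempty run, probe block or hold. There are at most $T/n\le2M$ completed
probe blocks. Apart from these, each cycle has at most one run, one
unfinished probe block and one hold. The number of switches is thus at
most $B+2M+9M\le12M$.

\paragraph{Part II: Claim (a)}
A cycle that starts a probe is either interrupted or has $q_j=n'$. By
Lemma~\ref{lem:pot}, there are at most $CD\ell+B+1$ such cycles. Each
spends at most $(D+1)mn+q_j$ rounds outside its run. We have $n\le T/M$,
and
\[
  D\ell n'\le\frac{2D\ell n}{\kappa}=\frac2{c_1}\sqrt{D\ell nT}
  \le T\sqrt{\frac{D\ell}M}.
\]
Hence the number of rounds outside runs is at most
\[
  CT\left(\frac{mD(D\ell+B)}M+\sqrt{\frac{D\ell}M}\right)\le\eta T
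\]
for large $c_2$. Run rounds have weight one, so (a) follows.

\paragraph{Part III: Claim (b)}
In a run round, $z_{t,i}=\sum_b(\pi_i(b)+\gamma)\hat z_t(i,b)$. It follows
that
\[
  z_{t,i}-\mu_{t,i}(a,\pi_{t,-i})
  =(\Gamma\hat z_t)(i,a)+\gamma\sum_b\hat z_t(i,b)
   +\big(\hat z_t(i,a)-\mu_{t,i}(a,\pi_{t,-i})\big).
\]
By (E1), $\gamma\sum_{t\ {\rm run}}\sum_b\hat z_t(i,b)\le\gamma AT+A\ell$.
Since $T\ge A$, we obtain
\begin{equation}\label{eq:run}
  \sum_{t\ {\rm run}}\big(z_{t,i}-\mu_{t,i}(a,\pi_{t,-i})\big)
  \le\sum_{t\ {\rm run}}(\Gamma\hat z_t)(i,a)+3\ell\sqrt{AT}.
\end{equation}
The sum on the right equals $R(i,a)$.

Now consider a cycle with $q_j>0$. By Lemma~\ref{lem:trigger},
\[
  \tilde z(i,a)\le\mu_i(a,\pi_{-i})+\nu,\qquad
  \sum_b\pi_i(b)\tilde z(i,b)\ge\sum_b\pi_i(b)\bar z(i,b)-\gamma A
  \ge\mu_i(\pi)-\nu-\gamma A .
\]
Since $q_j\ge mn$, (E2) shows that the average of $z_{t,i}$ over the hold
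is at most $\mu_i(\pi)+\nu$. Thus
\[
  \sum_{t\in{\rm hold}\ j}\big(z_{t,i}-\mu_i(a,\pi_{-i})\big)
  \le q_j\big(g_j(i,a)+3\nu+\gamma A\big).
\]
Multiply by $y_j$, sum over $j$, and add~\eqref{eq:run}. By
Lemma~\ref{lem:pot} and $\sum_jq_j\le T$, the left side of (b) is at most
\[
  \Big(R+\sum_jy_jq_jg_j\Big)(i,a)+C\ell\sqrt{AT}.
\]
Let $\Delta(I)\subset\overline W$ be the probability simplex. By the choice
of $y$ and the minimax theorem, the first term is at most
\[
  \min_y\max_{w\in\Delta(I)}\Big\langle R+\sum_jy_jq_jg_j,\,w\Big\rangle
  =\max_{w\in\Delta(I)}f(w)\le C\ell\sqrt{AT}.
\]

\paragraph{Part IV: Claim (c)}
The weights equal one on runs and are constant on each hold. If $q_j>0$,
then $\sqrt{2q_j\ell}\le\nu q_j$. Hence (E2) and Lemma~\ref{lem:pot} give
\[
  \Big|\sum_t\lambda_t\xi_{t,i}\Big|
  \le\sqrt{2T\ell}+\nu\sum_jq_j\le C\ell\sqrt{AT}.
\]

\paragraph{Part V: Eager mode}
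The switching bound and (a) are immediate, and (c) follows from (E2). If
$T<A$, then (b) holds because its left side is at most $T$. Otherwise
\eqref{eq:run} applies. The standard bound for exponential weights with
nonnegative losses gives
\[
  \sum_t(\Gamma\hat z_t)(i,a)
  \le\frac{\log A}\gamma+\frac\gamma2\sum_{t,b}\pi_{t,i}(b)\hat z_t(i,b)^2
  \le\frac{\log A}\gamma+\frac\gamma2\sum_{t,b}\hat z_t(i,b)
  \le C\ell\sqrt{AT},
\]
where the last step uses (E1). \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Notation and basics}

Let $\Vb_{i,h}^k$ be the published values at the start of episode $k$, and
let $x_h^k$ be the state at step $h$ of that episode. Let $V_{i,h}^k(x)$ be
the value to player $i$ of the output procedure started at $(h,x)$ with
index $k$. This function is determined by the true game and the episodes
before $k$. Let $V_{i,h}^{\dagger,k}(x)$ be her best-response value if she
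is also told all shared draws from earlier steps. This extra information
can only help her.

For a function $V$ on states and a distribution $\pi$ over joint actions,
write
\[
  \mathcal B_{i,h}(x,\pi,V)=\E_{\ba\sim\pi}\big[r_{i,h}(x,\ba)
  +\E_{x'\sim\PP_h(\cdot|x,\ba)}V(x')\big].
\]
Suppose the last stage of $(h,x)$ completed before episode $k$ is stage
$j$. Denote its episodes by $k_t$, its weights by $\alpha_t$, and its
distributions by $\pi_t=\pi_{k_t}^h(x)$. Then
\begin{align}
  V_{i,h}^k(x)&=\sum_t\alpha_t\,
    \mathcal B_{i,h}\big(x,\pi_t,V_{i,h+1}^{k_t}\big),\label{eq:V}\\
  V_{i,h}^{\dagger,k}(x)&=\max_a\sum_t\alpha_t\,
    \mathcal B_{i,h}\big(x,(a,\pi_{t,-i}),V_{i,h+1}^{\dagger,k_t}\big).
    \label{eq:Vd}
\end{align}

Each stage is an instance of the protocol in Section~\ref{sec:lazy}. Here
$\F_{t-1}$ contains everything that precedes the action at the $t$-th
visit, and
\[
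  \mu_{t,i}(\ba)=1-\mathcal B_{i,h}\big(x,\ba,\Vb_{i,h+1}^{k_t}\big)/H .
\]
This game changes only at announcements, of which there are at most $SJ$.
For the analysis, we pad an unfinished stage with fictitious visits.
Write $r_{t,i}$ for the reward at the $t$-th visit. We apply
Theorem~\ref{thm:lazy} with the martingale differences
\[
  \xi_{t,i}=\frac1H\Big(r_{t,i}+V_{i,h+1}^{k_t}(x_{h+1}^{k_t})
  -\mathcal B_{i,h}\big(x,\pi_t,V_{i,h+1}^{k_t}\big)\Big).
\]
Only stages with $T_j\le K$ can be completed, and there are at most $HSK$
of them. By the choice of $\ell$, with probability at least $1-p$ every
completed stage satisfies, for all $t$, $i$ and $a$,
\begin{gather}
  \alpha_t\le\frac{1+1/H}{T_j},\label{eq:a}\\
  \sum_t\alpha_t\,\mathcal B_{i,h}\big(x,(a,\pi_{t,-i}),\Vb_{i,h+1}^{k_t}\big)
  \le\sum_t\alpha_t\big(r_{t,i}+\Vb_{i,h+1}^{k_t}(x_{h+1}^{k_t})\big)+b_j,
  \label{eq:b}\\
  \Big|V_{i,h}^k(x)-\sum_t\alpha_t\big(r_{t,i}
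  +V_{i,h+1}^{k_t}(x_{h+1}^{k_t})\big)\Big|\le b_j .\label{eq:c}
\end{gather}
These are claims (a), (b) and (c), after dividing by
$\sum_t\lambda_t\ge T_j/2$ and using~\eqref{eq:V}. We work on this event.

\begin{lemma}[$\Vb$ is optimistic]\label{lem:opt}
For all $i,h,k,x$, we have
$\Vb_{i,h}^k(x)\ge\max\{V_{i,h}^{\dagger,k}(x),V_{i,h}^k(x)\}$.
\end{lemma}
\begin{proof}
We use backward induction on $h$. The claim is trivial when
$\Vb_{i,h}^k(x)=H-h+1$, which includes the case $h=H+1$. Otherwise
$\Vb_{i,h}^k(x)$ equals the right side of~\eqref{eq:b}. By the induction
hypothesis, it dominates $V_{i,h}^{\dagger,k}(x)$ through~\eqref{eq:Vd}
and~\eqref{eq:b}, and it dominates $V_{i,h}^k(x)$ through~\eqref{eq:c}.
\end{proof}

\subsection{Error propagation and proof of the theorem}

Fix a player $i$ and let $\delta_h^k=(\Vb_{i,h}^k-V_{i,h}^k)(x_h^k)$. This
is nonnegative by Lemma~\ref{lem:opt}.

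\begin{lemma}[Error propagation under reweighting]\label{lem:prop}
For every $h\in[H]$,
\[
  \sum_k\delta_h^k\le\Big(1+\frac3H\Big)\sum_k\delta_{h+1}^k
  +H^2S+8C_\star H\ell\sqrt{ASJK}.
\]
\end{lemma}
\begin{proof}
At most $HS$ visits to step $h$ fall in a first stage, and each
contributes at most $H$. Consider a visit in stage $j+1$. The update rule
and~\eqref{eq:c} give
\[
  \delta_h^k\le\sum_t\alpha_t\delta_{h+1}^{k_t}+2b_j,
\]
where the sum is over stage $j$ of the same pair. Now sum over $k$. Each
episode belongs to exactly one stage at step $h$, and stage $j$ is used by
at most $T_{j+1}$ visits. By~\eqref{eq:a}, the total coefficient of any
$\delta_{h+1}^{k'}$ is at most
\[
  \frac{T_{j+1}}{T_j}\Big(1+\frac1H\Big)\le\Big(1+\frac1H\Big)^2
  \le1+\frac3H .
\]
A completed stage contributes bonus terms totaling at most
$2T_{j+1}b_j\le8C_\star H\ell\sqrt{AT_j}$. There are at most $SJ$ completed
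stages at step $h$, and their lengths sum to at most $K$. The
Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\paragraph{Part I: Equilibrium gap}
We have $\delta_{H+1}^k=0$ and $(1+3/H)^H\le e^3$. Lemmas~\ref{lem:opt}
and~\ref{lem:prop} therefore give, for every player $i$,
\[
  V_i^{\dagger,\hat\pi}-V_i^{\hat\pi}\le\frac1K\sum_k\delta_1^k
  \le e^3\left(\frac{H^3S}K+8C_\star H^2\ell\sqrt{\frac{ASJ}K}\right).
\]
Since $J=O(H\ell)$, the second term is $O(\sqrt{H^5SA\ell^3/K})$. So is the
first term when $K\ge HS$. When $K<HS$, the claim follows from
$\Gap(\hat\pi)\le H$.

\paragraph{Part II: Local switching cost}
Fix $(h,x)$. The eager stages have lengths below $mM\ell$, and these
lengths grow by a factor of at least $1+\frac1{2H}$. They therefore contain
at most $(2H+1)mM\ell$ visits in total. Each of the at most $J$ other
stages causes at most $12M$ switches. Hence
\[
  \Nsw\le HS\big((2H+1)mM\ell+12MJ\big)=O(mH^2SM\ell).
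\]
Substituting $B=SJ$ and $\eta=1/(H+1)$ in~\eqref{eq:M} gives
$M=O(mHD(D+HS)\ell)$, which proves the bound. \qed

\section{Proofs of Corollary~\ref{cor:pac} and Theorem~\ref{thm:conc}}
\label{app:cor}

\paragraph{Corollary~\ref{cor:pac}}
The episode bound follows by solving for $K$ in Theorem~\ref{thm:main}. In
the zero-sum case $V_1^{\hat\pi}+V_2^{\hat\pi}=H$, and each
$V_i^{\dagger,\hat\pi}$ depends only on the opponent's marginal policy.
The duality gap of the two marginals is therefore
$V_1^{\dagger,\hat\pi}+V_2^{\dagger,\hat\pi}-H\le2\epsilon$. \qed

\paragraph{Theorem~\ref{thm:conc}}
In each parallel round, run the current policy on all machines. Feed the
trajectories to Algorithm~\ref{alg:main} in a fixed order. As soon as its
policy changes, discard the remaining trajectories. Given everything read
before it, each trajectory that is read has the law induced by the current
policy. The execution thus has the same distribution as the sequential
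one.

Every parallel round except the last either supplies $P$ episodes or
contains a switch. Hence there are at most $K/P+\Nsw+1$ parallel rounds.
Theorem~\ref{thm:main} and Corollary~\ref{cor:pac} complete the
proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Reduction to batches}

Whenever the algorithm deploys a distribution, draw $K$ joint actions from
it in advance and let the algorithm read them one at a time. The algorithm
can then be simulated with $N+1$ batches of at most $K$ queries, each
batch chosen from the answers to earlier ones. We draw a random game and
fix all other randomness.

In both constructions we compare the real execution with an \emph{ideal}
execution, in which each batch is answered according to a truncated game.
The ideal execution is stopped after $N+1$ batches, with an arbitrary
output if none has been produced. The two executions coincide unless some
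query of the ideal execution receives an answer that differs from the true
one.

\subsection{Two players}

\paragraph{Construction}
Label the actions $0,\dots,A-1$. Let $v_0=0$, and let $v_1,\dots,v_L$ be
distinct nonzero actions chosen uniformly at random. With $e_v$ denoting
the standard basis vectors, define
\[
  U=\sum_{j=0}^{L-1}\big(e_{v_{j+1}}e_{v_j}^\top-e_{v_j}e_{v_{j+1}}^\top\big)
   +\frac1L\sum_{v\ne0}\big(e_0e_v^\top-e_ve_0^\top\big).
\]
This matrix is skew-symmetric and has entries in $[-1,1]$. The rewards are
$r_1=(1+U)/2$, entrywise, and $r_2=1-r_1$.

Consider an $\epsilon$-CCE with row marginal $y$ and column marginal $x$.
Adding the two equilibrium conditions gives
$\max_v(Ux)_v-\min_v(y^\top U)_v\le4\epsilon$. Since
$\min_v(y^\top U)_v\le y^\top Uy=0$, every entry of $Ux$ is at most
$4\epsilon$. Writing $x_j=x(v_j)$, we have
\[
  (Ux)_{v_0}=\frac{1-x_0}L-x_1,\qquad
  (Ux)_{v_j}=x_{j-1}-x_{j+1}-\frac{x_0}L\quad(1\le j<L).
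\]
These $L$ entries sum to $1/L-x_{L-1}-x_L$. Hence
\begin{equation}\label{eq:end}
  x_{L-1}+x_L\ge\frac1L-4L\epsilon\ge\frac1{2L}.
\end{equation}

\paragraph{Lower bound}
Suppose that $N+1\le L-2$. In the ideal execution, answer batch $r$ with
the path truncated at $v_r$. The queries of that batch then depend only on
$v_1,\dots,v_{r-1}$. An answer is wrong only if the query equals
$(v_j,v_{j+1})$ or $(v_{j+1},v_j)$ for some $j\ge r$. For a given query and
a given $j$, this has probability at most
$2/((A-L)(A-L-1))\le4/A^2$. The executions therefore differ with
probability at most $4L^2K/A^2\le1/8$.

The ideal output depends only on $v_1,\dots,v_{L-2}$, so its expected mass
on $\{v_{L-1},v_L\}$ is at most $2/(A-L)$. By Markov's inequality, it
satisfies~\eqref{eq:end} with probability at most $4L/(A-L)\le4/31$. The
average success probability is thus at most $1/8+4/31<1/2$. This proves
(a).

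\subsection{Many players}

\paragraph{Construction}
Draw $\ba^\star$ uniformly from $[A]^m$, and let
\[
  r_i(\ba)=\mathbf1\{a_j=a_j^\star\text{ for all }j\le i\}.
\]
Under an $\epsilon$-CCE, let $p_i$ be the expected reward of player $i$,
and put $p_0=1$. Deviating to $a_i^\star$ earns player $i$ exactly
$p_{i-1}$, so $p_i\ge p_{i-1}-\epsilon$. The equilibrium therefore puts
mass $p_m\ge1/2$ on $\ba^\star$.

\paragraph{Lower bound}
Let $s=\lceil\log_A(8mK)\rceil$, and suppose that $(N+2)s\le m$. In the
ideal execution, answer batch $r$ with the rewards of all players $i>rs$
set to zero. The queries of that batch depend only on the first $(r-1)s$
coordinates of $\ba^\star$. An answer is wrong only if the query also
matches the next $s$ coordinates. The executions therefore differ with
probability at most $(N+1)KA^{-s}\le1/8$.

The ideal output is independent of the last $s$ coordinates of
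$\ba^\star$. Its expected mass on $\ba^\star$ is thus at most
$A^{-s}\le1/8$, and this mass reaches $1/2$ with probability at most
$1/4$. The average success probability is at most $3/8<1/2$. This proves
(b). \qed

\end{document}
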